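\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{An Asynchronous Iterative Tikhonov Method for Nonmonotone Games with a Stable Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex $N$-player games with an $L$-Lipschitz concatenated gradient map $\phi$ and proximable nonsmooth terms $r_i$, without assuming monotonicity. Let $1/w(\eta)$ bound the Lipschitz constant of $(\phi+\partial r+\eta I)^{-1}$, and put $\Lambda=\int_0^{2L}d\eta/w(\eta)$. We design a single-loop scheme in which each player regularizes toward several moving averages of its own past strategies. Players exchange no messages and share no clock. If $\Lambda<\infty$, update gaps and delays have a fixed bound, and the weights are tuned to these data, then with exact gradients the scheme reduces the equilibrium residual by a factor $\epsilon$ in $e^{\mathcal O(1+\Lambda)}\ln(1/\epsilon)$ steps. This bound has no further dependence on $N$ or on the dimension. It is optimal up to the constant in the exponent: for every suitably normalized $\frac12$-Lipschitz $w$, even centralized randomized algorithms need $e^{\Omega(\Lambda)}\ln(1/\epsilon)$ gradient evaluations in high dimension.

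In particular, polynomial dimension-free complexity extends well beyond monotonicity. Monotonicity limits the angle between increments of $\phi+\partial r$ and increments of the strategies to $\pi/2$. If the limit is $\pi-\theta$ with $0<\theta\le\pi/6$, the complexity of reaching a small normalized residual $\epsilon$ is $\epsilon^{-\Theta(1/\theta)}$. When strategy sets are compact and $w(\eta)>0$ for all $\eta>0$, a parameter-free variant with growing sample sizes converges almost surely to the equilibrium set. We verify this hypothesis for multi-market Cournot games with smooth concave prices, including a class with shared followers, and for atomic splittable routing on parallel links with smooth convex latencies.
\end{abstract}

\section{Introduction}
Tikhonov regularization replaces a game by one in which each player pays an additional quadratic penalty with coefficient $\eta$. Its iterative form takes a single gradient step for each value of $\eta$, which makes it suitable for distributed computation of a Nash equilibrium (NE). Lei, Shanbhag and Chen~\cite{LSC} developed such a scheme for networked aggregative games with noise and private followers. Their analysis needs a monotone concatenated gradient map, a common iteration counter, and asymptotically equal steplengths. They name non-private hierarchical games as a subject for future work.

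The regularization itself does not need monotonicity. In many nonmonotone games, every regularized problem has a unique solution that depends stably on the data. It is the gradient step that fails. For instance, if a linear map has an eigenvalue $\lambda$ with negative real part, then $|1-\alpha(\lambda+\eta)|>1$ for all steplengths $\alpha>0$ once $\eta$ is small. This paper shows that stability of the regularized problems is by itself enough for simple dynamics to converge, and determines the worst-case cost.

\subsection{Prior work on NE computation}
\noindent (i) {\em Regularization and nonmonotone problems.}
Iterative Tikhonov schemes for monotone games appear in~\cite{KS,KNS,LSC}. Beyond monotonicity, regularization is classical for $P_0$ problems~\cite{FK}, with the regularized problems left to an inner solver. Interior-point methods treat $P_*(\kappa)$ complementarity problems~\cite{KMNY}, and Newton-type methods treat smooth equations whose Jacobians satisfy a resolvent bound~\cite{Ramm}. Both solve linear systems involving the Jacobian. First-order methods are known under weak Minty and negative comonotonicity conditions, when the violation of monotonicity is of order $1/L$~\cite{DDJ,LK}, and for mildly expansive fixed-point maps~\cite{Dia}. For linear equations, it is well understood that potential theory governs polynomial iterations~\cite{DTT}. Our upper bound can be viewed as a counterpart of that theory for nonlinear and constrained problems.

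\noindent (ii) {\em Asynchronous schemes.}
We use partial asynchrony in the spirit of~\cite{BT}: players update at arbitrary times, but at least once in every $B$ ticks. Wang, Yi, Zavlanos and Johansson~\cite{WYZJ} prove convergence of asynchronous gradient play under a quasidominance condition. Other results rely on a potential function~\cite{LS} or on random selection of the updating player~\cite{XS}. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Literature & Applicability & Implementation & Guarantee\\\hline
\cite{KS,KNS,LSC} & monotone & single loop, common clock & convergence; gap rate in \cite{LSC}\\\hline
\cite{DDJ,LK} & weak Minty, comonotone & single loop, common clock & polynomial rate\\\hline
\cite{FK} & $P_0$ & inner solver & asymptotic\\\hline
\cite{WYZJ} & quasidominant & asynchronous & convergence\\\hline
{\bf This work} & $\Lambda<\infty$ & single loop, asynchronous & $e^{\mathcal O(1+\Lambda)}\ln(1/\epsilon)$ for fixed $B$\\\hline
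\end{tabular}
\caption{Some schemes for equilibrium computation.}\label{tab}
\end{table}

\begin{tcolorbox}
{\bf Questions.}

\noindent (I) If the regularized games are stable but not monotone, can players reach an NE using only their own gradients and their own update counters?

\noindent (II) What is the worst-case oracle complexity of such games?

\noindent (III) Do natural aggregative games, including games with shared followers, have this stability?
\end{tcolorbox}

\subsection{Outline and contributions}
\noindent {\bf I. A scheme for nonmonotone games.}
Section~\ref{sec:form} defines the length $\Lambda$ of the regularization path. For a $\mu$-strongly monotone game one may take $\Lambda=\ln(1+2L/\mu)$, so $e^\Lambda$ generalizes the condition number. Section~\ref{sec:alg} gives an asynchronous scheme that, with tuned weights and fixed $B$, converges linearly on the time scale $e^{\mathcal O(1+\Lambda)}$ (Theorem~\ref{thm:rate}). This yields polynomial dimension-free rates for angle-bounded and $P_*(\kappa)$ games that have an NE (Corollary~\ref{cor:poly}). On compact strategy sets, a parameter-free variant converges whenever each regularized problem is stable and the gradient errors decay (Theorem~\ref{thm:as}).

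\noindent {\bf II. A lower bound of the same form.}
Section~\ref{sec:lower} shows that the exponential dependence on $\Lambda$ is necessary for each normalized $\frac12$-Lipschitz profile $w$ separately, for all randomized algorithms (Theorem~\ref{thm:lower}).

\noindent {\bf III. Aggregative games.}
Section~\ref{sec:cournot} proves the required stability for multi-market Cournot games with smooth concave prices, which need not be monotone. When the price slopes have bounded elasticity, the rate is polynomial with an exponent independent of $N$.

Several ideas used here are older. Reaching a small parameter through a chain of contractions is the method of continuity, which Gaponenko~\cite{Gap} used algorithmically for monotone equations. A moving-average anchor appears in~\cite{ZXSL}, and multiple anchors in recursive regularization~\cite{AZ}. The integral $\Lambda$ is analogous to Shub's condition length for Newton homotopies~\cite{Shub}. The longer proofs are in the Appendix.

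{\bf Notations:} $|\cdot|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Strategy tuples $x=(x_1,\dots,x_N)$ carry a norm $\|\cdot\|$ such that $\|y\|\le\|x\|$ whenever $|y_i|\le|x_i|$ for all $i$. Examples are $|x|$, $\sum_i|x_i|$ and $\max_i|x_i|/c_i$. For nonnegative numbers $\delta_i$, $\|(\delta_i)\|$ is the norm of any tuple with these block lengths. For $c_k\ge0$, the triangle inequality gives
\begin{equation}\label{mix}
|y_i|\le\textstyle\sum_k c_k|u^k_i|\ \text{ for all } i\quad\Longrightarrow\quad\|y\|\le\sum_kc_k\|u^k\|.
\end{equation}
$C$ denotes an absolute constant and $C_B$ a constant depending only on $B$.

\section{Problem Formulation}\label{sec:form}
\subsection{Problem Statement}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\R^{n_i}$ to minimize $f_i(x)+r_i(x_i)$. Let $\X_i=\operatorname{dom}r_i$, $\X=\prod_i\X_i$, and
\[
\phi(x)=(\nabla_{x_i}f_i(x))_{i=1}^N,\qquad T(x)=\phi(x)+\textstyle\prod_i\partial r_i(x_i),\qquad \res(x)=\inf_{v\in T(x)}\|v\|.
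\]
Under Assumption~\ref{as:game} below, $x$ is an NE if and only if $\res(x)=0$. Moreover, if $v\in T(x)$, then by convexity player $i$ gains at most $|v_i|\,|y_i-x_i|$ by deviating to $y_i$.

Ticks $t=1,2,\dots$ are used only in the analysis and are not observed by the players. At each tick some players are active, and $x(t)$ is the tuple after their updates. We set $x(t)=x(0)$ for $t<0$. An active player observes only
\begin{equation}\label{feedback}
g_i=\phi_i\big(x(t-\tau_i(t))\big)+\zeta_i(t),
\end{equation}
where $\tau_i(t)$ is a delay and $\zeta_i(t)$ is an error.

\subsection{Assumptions}
The following two assumptions hold throughout.
\begin{assumption}\label{as:game}
(a) Each $r_i$ is proper, closed and convex, and $\X_i$ is closed.
(b) Each $f_i$ is convex and differentiable in $x_i$.
(c) $\|\phi(x)-\phi(x')\|\le L\|x-x'\|$ on $\X$, where $L>0$.
(d) $\res(x(0))<\infty$.
\end{assumption}
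\begin{assumption}\label{as:time}
For some integer $B\ge1$, every player is active at least once in any $B$ consecutive ticks, and $1\le\tau_i(t)\le B$. Activations and delays are otherwise arbitrary and may depend on the history.
\end{assumption}
The case $B=1$ is synchronous play. The next definition takes the place of monotonicity.

\begin{definition}\label{def:profile}
A \emph{profile} of $T$ is a $1$-Lipschitz function $w$ on $[0,\infty)$ such that $w(\eta)\ge(\eta-L)_+$ and
\begin{equation}\label{stab}
\|v-v'+\eta(x-x')\|\ge w(\eta)\|x-x'\|\qquad\text{for all }\eta\ge0,\ v\in T(x),\ v'\in T(x').
\end{equation}
Its \emph{length} is $\Lambda(w)=\int_0^{2L}d\eta/w(\eta)\in(0,\infty]$.
\end{definition}
A profile of finite length is positive everywhere, since the integral diverges at a zero of a Lipschitz function. We write $\Delta x=x-x'$, and similarly for other differences.

\begin{lemma}\label{lem:profile}
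Inequality \eqref{stab} always holds with $w(\eta)=(\eta-L)_+$. Hence
\[
w_T(\eta)\triangleq\min\Big\{\eta+L,\ \inf_{\Delta x\neq0}\frac{\|\Delta v+\eta\Delta x\|}{\|\Delta x\|}\Big\}
\]
is a profile. So is $\max\{w(\eta),\eta-L\}$, for every nonnegative $1$-Lipschitz $w$ satisfying \eqref{stab}.
\end{lemma}
\begin{proof}
Write $\Delta v=\Delta\phi+\Delta s$. Monotonicity of $\partial r_i$ gives $|\Delta s_i+\eta\Delta x_i|\ge\eta|\Delta x_i|$, so $\|\Delta v+\eta\Delta x\|\ge(\eta-L)\|\Delta x\|$. Each quotient in the infimum is $1$-Lipschitz in $\eta$.
\end{proof}

\begin{proposition}[{\bf Examples}]\label{prop:ex}
In (a)--(c) the norm is Euclidean.

\noindent (a) If $\phi$ is $\mu$-strongly monotone with $\mu\ge0$, then \eqref{stab} holds with $w(\eta)=\eta+\mu$.

\noindent (b) For $\theta\in(0,\pi/2]$, \eqref{stab} holds with $w(\eta)=\eta\sin\theta$ if and only if
\begin{equation}\label{angle}
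\langle\Delta v,\Delta x\rangle\ge-\cos\theta\,|\Delta v|\,|\Delta x|\qquad\text{on the graph of }T.
\end{equation}

\noindent (c) If $\phi$ is a $P_*(\kappa)$ map, that is, $\langle\Delta\phi,\Delta x\rangle+4\kappa\sum_i\langle\Delta\phi_i,\Delta x_i\rangle_+\ge0$, then \eqref{stab} holds with $w(\eta)=\eta/(1+\sqrt\kappa)$.

\noindent (d) Let $\phi_i$ be $\mu_i$-strongly monotone in $x_i$ and $L_{ij}$-Lipschitz in $x_j$. If $c_i\mu_i-\sum_{j\ne i}c_jL_{ij}\ge\mu c_i$ for all $i$, with $c_i>0$ and $\mu\ge0$, then \eqref{stab} holds with $w(\eta)=\eta+\mu$ in the norm $\max_i|x_i|/c_i$.

\noindent (e) If $r=0$, $\phi$ is $C^1$, and $\|(\nabla\phi(x)+\eta I)^{-1}\|\le1/w(\eta)$ for all $x$ and $\eta$, then \eqref{stab} holds.
\end{proposition}
\begin{proof}
(a) Pair $\Delta v+\eta\Delta x$ with $\Delta x$.

(b) Sufficiency follows from $a^2-2ab\cos\theta+b^2\ge b^2\sin^2\theta$. Conversely, suppose $\Delta v$ and $\Delta x$ form an angle $\psi>\pi-\theta$. For $\eta=|\Delta v|^2/|\langle\Delta v,\Delta x\rangle|$ we get $|\Delta v+\eta\Delta x|=\eta|\Delta x|\sin\psi<\eta|\Delta x|\sin\theta$.

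(c) The hypothesis persists with $\Delta v$ in place of $\Delta\phi$, because each $\partial r_i$ is monotone. For $\eta>0$ write $\Delta v=\eta(y-\Delta x)$. Since $\langle y_i-\Delta x_i,\Delta x_i\rangle\le|y_i|^2/4$, we obtain $|\Delta x|^2\le|y||\Delta x|+\kappa|y|^2$. Hence $|\Delta x|\le(1+\sqrt\kappa)|y|$.

(d) For an index $i$ attaining the norm of $\Delta x$, $\langle\Delta v_i+\eta\Delta x_i,\Delta x_i\rangle\ge(\eta+\mu)c_i\|\Delta x\|\,|\Delta x_i|$.

(e) By Hadamard's global inverse theorem, a $C^1$ self-map of $\R^n$ with uniformly bounded inverse Jacobians is a diffeomorphism. The inverse of $\phi+\eta I$ is then $1/w(\eta)$-Lipschitz.
\end{proof}
In (e), the Jacobians may have eigenvalues deep in the left half-plane. Only their resolvents along the ray $(-\infty,0]$ are restricted.

\section{An Asynchronous Iteratively Regularized Algorithm}\label{sec:alg}
\subsection{Algorithm Design}
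Each player keeps $J$ moving averages of its own strategies, called anchors. The $j$th anchor has a memory of about $4^j$ updates. The player takes a proximal gradient step from a convex combination of the anchors.

\begin{algorithm}[ht]
\caption{Asynchronous NE computation with multiple Tikhonov anchors}\label{alg}
{\it Initialize:} Given weights $\omega_1,\dots,\omega_J>0$, put $a_j=(1-4^{-j})\omega_j$ and $\alpha=1/\sum_ja_j$. Player $i$ sets $z_i^j=x_i(0)$ for all $j$.

{\it Whenever player $i$ is active,} it observes $g_i$ and performs two steps.

{\bf Strategy Update.}
\begin{equation}\label{xup}
x_i\leftarrow\prox_{\alpha r_i}\Big(\alpha\textstyle\sum_ja_jz_i^j-\alpha g_i\Big).
\end{equation}
{\bf Anchor Update.} With the new $x_i$, for every $j$,
\begin{equation}\label{zup}
z_i^j\leftarrow z_i^j+4^{-j}(x_i-z_i^j).
\end{equation}
\end{algorithm}

Let $\eta_l=\sum_{j\ge l}\omega_j$, so that $\eta_{J+1}=0$. Over about $4^l$ ticks, the anchors with $j\ll l$ follow the strategy and those with $j\gg l$ hardly move. On that time scale the players therefore face the game regularized by $\eta_l$. The scheme is stable if each anchor is a small perturbation of the regularized game at its own time scale. Accordingly, we call the weights \emph{admissible} for a positive profile $w$ if
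\begin{equation}\label{adm}
\eta_1\ge25BL\qquad\text{and}\qquad\omega_j\le q\,w(\eta_j)\ \text{ for all }j,\qquad\text{where } q\triangleq\frac1{200B^{3/2}}.
\end{equation}

\begin{lemma}\label{lem:J}
Let $\Lambda(w)<\infty$. Start from $\eta_1=25BL$, and set $\omega_j=\min\{\eta_j,qw(\eta_j)\}$ and $\eta_{j+1}=\eta_j-\omega_j$ until zero is reached. These weights are admissible, and $J\le1+\frac2q(\Lambda(w)+\ln(25B))$.
\end{lemma}
\begin{proof}
On $[\eta_{j+1},\eta_j]$ we have $w\le(1+q)w(\eta_j)$. So every step except the last contributes at least $q/2$ to $\int_0^{\eta_1}d\eta/w$. This integral is at most $\Lambda(w)+\ln(25B)$, because $w(\eta)\ge\eta-L$.
\end{proof}

\subsection{Preliminary Results}
Put $d^j(s)=x(s)-z^j(s)$, with $z^j(s)=x(0)$ for $s\le0$. By \eqref{zup}, the new $x_i$ minus the new $z_i^j$ equals $1-4^{-j}$ times the new $x_i$ minus the old $z_i^j$. The optimality condition of \eqref{xup} therefore gives, at every tick $s$,
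\[
-\textstyle\sum_j\omega_jd_i^j(s)-g_i\in\partial r_i(x_i(s)),
\]
where $g_i$ is the latest observation of player $i$. To cover the ticks before its first update, fix $v^0\in T(x(0))$ with $\|v^0\|=\res(x(0))$ and use $g_i=\phi_i(x(0))-v_i^0$. Thus, for all $s\in\mathbb Z$,
\begin{equation}\label{incl}
v(s)\triangleq-\sum_{j=1}^J\omega_jd^j(s)-e(s)-b(s)\in T(x(s)),\qquad
\|e(s)\|\le L\sum_{k=0}^{2B-1}\|x(s-k)-x(s-k-1)\|.
\end{equation}
Here $b_i(s)$ is the latest error $\zeta_i$, or $-v_i^0$ before the first update, and $e_i(s)=g_i-b_i(s)-\phi_i(x(s))$. The bound on $e$ follows by telescoping and \eqref{mix}, since the observed tuple is less than $2B$ ticks old.

The next proposition is the main estimate. It is proved in Appendix~\ref{app:core} by bounding the H\"older seminorm of the trajectory by half of itself plus a forcing term.

\begin{proposition}\label{prop:core}
Let $T$ be any set-valued map with a positive profile $w$, and let the weights be admissible. Let $x(\cdot)$ be constant for $s\le0$, with anchors given by \eqref{zup} under Assumption~\ref{as:time}. Suppose \eqref{incl} holds for all $s\le t$. Put $G=2B4^J$ and, for a sequence $y$,
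\[
[y]\triangleq\sup_{s'<s\le t}\ \exp\Big(-\frac{t-s'}G\Big)\frac{\|y(s)-y(s')\|}{\sqrt{s-s'}}.
\]
Then
\[
\|v(t)+b(t)\|\le2^{J-1}\,\frac{w(0)}{\min_{1\le l\le J+1}w(\eta_l)}\,[b],
\]
and the quotient on the right is at most $(4/3)^J$.
\end{proposition}

\subsection{Main Results}
\begin{theorem}[{\bf Convergence rate of Algorithm~\ref{alg}}]\label{thm:rate}
Let $w$ be a profile of finite length. Then the game has a unique NE $x^*$. Run Algorithm~\ref{alg} with admissible weights, and suppose $|\zeta_i(t)|\le\delta_i$ for all $i$ and $t$. With $G=2B4^J$ and $\delta=\|(\delta_i)\|$,
\begin{equation}\label{rate}
w(0)\|x(t)-x^*\|\le\res(x(t))\le\|v(t)\|\le G\big(e^{-t/G}\res(x(0))+\delta\big)\qquad\text{for all }t\ge0.
\end{equation}
For the weights of Lemma~\ref{lem:J}, $\ \ln G\le CB^{3/2}\big(\Lambda(w)+\ln(2B)\big)$.
\end{theorem}
\begin{proof}
All players have updated by tick $B$, so $\|b(s)\|\le\delta+\res(x(0))\mathbf 1_{\{s<B\}}$. Put $R=\delta+e^{-(t-B)/G}\res(x(0))$. Then $\|b(t)\|\le R$ and $[b]\le2R$. Proposition~\ref{prop:core} gives $\|v(t)\|\le(1+(8/3)^J)R$. Since $e^{B/G}\le e^{1/8}$, this proves the last inequality of \eqref{rate}.

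For a run with $\delta=0$, \eqref{stab} at $\eta=0$ shows that $x(t)$ is a Cauchy sequence. Its limit is an NE because $T$ has a closed graph. The same inequality gives uniqueness and the first inequality of \eqref{rate}. The bound on $G$ follows from Lemma~\ref{lem:J}.
\end{proof}

Merely monotone games, and the games of Proposition~\ref{prop:ex}(b)--(c), may have $w(0)=0$. One fixed Tikhonov term makes the length finite.

\begin{corollary}[{\bf Polynomial complexity}]\label{cor:poly}
Suppose \eqref{stab} holds with $w(\eta)=\eta/M$ for some $M\ge1$, and an NE $x^*$ satisfies $\|x(0)-x^*\|\le D$. Given $\epsilon>0$, put $\eta_*=\epsilon/(4MD)$ and add $\frac{\eta_*}2|x_i-x_i(0)|^2$ to each $r_i$. Run Algorithm~\ref{alg} without errors, using the weights of Lemma~\ref{lem:J} for the profile $\max\{(\eta+\eta_*)/M,\eta-L\}$. Then, in the original game, $\res(x(t))\le\epsilon$ for all
\[
t\ge\Big(2+\frac{MLD}\epsilon\Big)^{C_BM}\ln\Big(2+\frac{\res(x(0))}\epsilon\Big).
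\]
\end{corollary}
\begin{proof}
The stated function is a profile of the regularized game, with length at most $M\ln(1+2L/\eta_*)$. The initial residual is unchanged. By Theorem~\ref{thm:rate}, for such $t$ there is $v\in T(x(t))$ with $\|v+\eta_*(x(t)-x(0))\|\le\eta_*D$. Applying \eqref{stab} to $(x(t),v)$ and $(x^*,0)$ gives $\|x(t)-x^*\|\le2MD$. Hence $\|v\|\le(2+2M)\eta_*D\le\epsilon$.
\end{proof}

A central algorithm does not need to know the profile.

\begin{corollary}[{\bf Unknown profile}]\label{cor:adapt}
There is a deterministic centralized algorithm, using only $L$, the norm, the proximal maps and exact values of $\phi$, with the following property. If $\Lambda(w_T)<\infty$ and $\epsilon\le\frac12$, it finds $x$ with $\res(x)\le\epsilon\res(x(0))$ within $e^{C(1+\Lambda(w_T))}\ln(1/\epsilon)$ evaluations.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:J}, take $B=1$ and round each $qw_T(\eta_j)$ down to a number in $L\cdot2^{\mathbb Z}$. The weights remain admissible, and $J\le C(1+\Lambda(w_T))$. The first rounded number has two possible values, since $24L\le w_T(25L)\le26L$. Consecutive ones have ratio $\frac12$, $1$ or $2$. So the weights are encoded by a word of length $J$ over three letters.

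List all such words by length. The correct one has an index $k_0\le3^{J+1}$. In stage $s=1,2,\dots$, run the $k$th candidate for $\lfloor2^s/k^2\rfloor$ ticks. One more evaluation of $\phi$ yields $v(t)$, and we keep the point with the smallest $\|v(t)\|$. Stage $s$ costs $\mathcal O(2^s)$ evaluations, and it succeeds once $\lfloor2^s/k_0^2\rfloor\ge G\ln(G/\epsilon)$.
\end{proof}

For convergence alone, the players need no information about $w$, $L$, $B$ or the norm. In the \emph{parameter-free variant}, a player's $k$th update uses the weights
\begin{equation}\label{free}
\omega_j(k)=u_k^{-1/2}\min\{1,(u_k-j+1)_+\}\quad(j\ge1),\qquad u_k=\ln\ln(k+15).
\end{equation}
Only $\lceil u_k\rceil$ weights are nonzero, and they sum to $\sqrt{u_k}$. The anchors are defined by \eqref{zup} for every $j\ge1$. A newly needed anchor is computed from the player's own past strategies.

\begin{theorem}[{\bf Almost sure convergence without tuning}]\label{thm:as}
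Suppose $\X$ is compact and $w_T(\eta)>0$ for every $\eta>0$. Suppose the error at each player's $k$th update has second moment $\mathcal O(k^{-2})$. Then the parameter-free variant satisfies $\res(x(t))\to0$ almost surely, and the distance from $x(t)$ to the set of Nash equilibria tends to zero almost surely.
\end{theorem}
The proof is in Appendix~\ref{app:as}. The error condition holds when the $k$th update averages $k^2$ independent unbiased samples of bounded variance.

\section{Lower Bounds}\label{sec:lower}
In this section the norm is Euclidean and $r=0$. An algorithm may be centralized and randomized. It evaluates $\phi$ exactly at adaptively chosen points and then outputs any point $\hat x$.

Let $w:[0,1]\to(0,1]$ be $\frac12$-Lipschitz, and extend it by $w(\eta)=w(1)+(\eta-1)/2$ for $\eta>1$. Put $\Lambda_0=\int_0^1d\eta/w(\eta)\ge1$. Let $\mathcal G(w)$ be the class of unconstrained games, in all dimensions, that have $L=2$ and satisfy \eqref{stab} with this $w$.

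\begin{theorem}[{\bf Lower bound for each profile}]\label{thm:lower}
For every such $w$ and every integer $Q\ge0$, there is a distribution on games in $\mathcal G(w)$ with $\res(0)=1$ such that any algorithm making $Q$ evaluations satisfies
\[
\res(\hat x)\ge\tfrac12\exp\big(-8(Q+1)e^{-\Lambda_0}\big)
\]
with probability at least $0.9$. These games have scalar strategies and quadratic costs that are strongly convex in the player's own strategy.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. To compare with Theorem~\ref{thm:rate}, note that the Lipschitz condition gives $\Lambda_0\ge2\ln(1+\frac1{2w(1)})$. Therefore
\[
\int_0^4\frac{d\eta}{w(\eta)}=\Lambda_0+2\ln\Big(1+\frac3{2w(1)}\Big)\le4\Lambda_0.
\]
Hence, for $\epsilon$ below an absolute constant, the worst-case number of evaluations needed to reduce the residual by a factor $\epsilon$ on $\mathcal G(w)$ lies between
\[
C^{-1}e^{\Lambda_0}\ln(1/\epsilon)\qquad\text{and}\qquad e^{C\Lambda_0}\ln(1/\epsilon).
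\]

\begin{corollary}[{\bf The exponent under an angle bound}]\label{cor:angle}
Let $0<\theta\le\pi/6$ and $M=1/\sin\theta$. Consider unconstrained $L$-Lipschitz games, in all dimensions, that satisfy \eqref{angle} and have an NE within distance $D$ of the origin. For $\epsilon\le LD/(12M)^2$, the worst-case number of evaluations needed to find $x$ with $\res(x)\le\epsilon$, with probability at least $\frac12$, is $(LD/\epsilon)^{\Theta(1/\theta)}$.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:poly} with $B=1$, since $\res(0)\le LD$ and $M\le LD/\epsilon$.

For the lower bound, put $\mu=12M\epsilon/(LD)\le1$. After rescaling costs and strategies, we may assume $L=2$, $\epsilon=1/6$ and $D=M/\mu$. Take $w(\eta)=(\eta+\mu)/M$ on $[0,1]$. Its extension is at least $\eta/M$, so the games of Theorem~\ref{thm:lower} satisfy \eqref{angle}. Their equilibria have norm at most $1/w(0)=D$. If $8(Q+1)\le e^{\Lambda_0}$, then $\res(\hat x)\ge1/(2e)>\epsilon$ with probability at least $0.9$. Finally, $e^{\Lambda_0}\ge\mu^{-M}\ge(LD/\epsilon)^{M/2}$.
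\end{proof}

\section{Application to Cournot Games and Shared Followers}\label{sec:cournot}
The networked Nash--Cournot example of~\cite{LSC} has affine prices and is monotone. We now allow nonlinear prices. Firm $i$ sells $x_{ie}$ in market $e\in\{1,\dots,m\}$. Put $\sigma_e=\sum_ix_{ie}$ and $y_i=\sum_ex_{ie}$. The costs are
\begin{equation}\label{cournot}
f_i(x)=-\sum_ex_{ie}p_e(\sigma_e),\qquad r_i(x_i)=c_i(y_i)+\sum_ec_{ie}(x_{ie})+\iota_{\X_i}(x_i),
\end{equation}
where $\iota_{\X_i}$ is zero on $\X_i$ and $+\infty$ elsewhere.

\begin{assumption}\label{as:cournot}
Each price $p_e$ is $C^2$, concave and nonincreasing. The functions $c_i,c_{ie}:\R\to\R$ are convex. Each set $\X_i=\{x_i:0\le x_{ie}\le\bar x_{ie},\ \underline y_i\le y_i\le\bar y_i\}$ is nonempty and bounded.
\end{assumption}

Write $\ell_e=-p_e$. The model includes the following two cases.

{\bf Routing.} With $\underline y_i=\bar y_i$ and $c_i=c_{ie}=0$, it is atomic splittable routing on parallel links with convex latencies $\ell_e$. Orda, Rom and Shimkin~\cite{ORS} proved uniqueness of equilibrium in such games under a strictness condition, and convergence of best responses for two players on two links.

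{\bf Non-private hierarchy.} Let market $e$ have demand $\mathsf D_e(p)$ and price-taking followers, common to all leaders, with total supply $\mathsf S_e(p)$. The price solves $\sigma_e+\mathsf S_e(p)=\mathsf D_e(p)$. Suppose $\mathsf D_e-\mathsf S_e$ is $C^2$ and concave, has negative derivative, and its range covers the feasible values of $\sigma_e$. Then its inverse $p_e$ satisfies Assumption~\ref{as:cournot}, and \eqref{cournot} is the game among the leaders.

These games need not be monotone. Take $m=1$, $\ell(\sigma)=\sigma^4$, $x=(1,0,\dots,0)$ and $\xi=(-1,\frac2{N-1},\dots,\frac2{N-1})$. Then $\xi^\top\nabla\phi(x)\xi=-4+16/(N-1)$, which is negative for $N\ge6$.

\begin{proposition}\label{prop:cournot}
Let Assumption~\ref{as:cournot} hold and use the norm $\sum_i|x_i|$. For $\eta>0$, let $\rho(\eta)$ be the maximum of $\sigma\ell_e''(\sigma)/(\eta+\ell_e'(\sigma))$ over all markets and feasible $\sigma$. Then \eqref{stab} holds at every $\eta>0$ with
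\[
w(\eta)=\frac{\eta}{4m^{3/2}(1+\rho(\eta))}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:cournot}. These games are continuous and convex on compact sets, so they have an NE. Theorem~\ref{thm:as} and Corollary~\ref{cor:poly} now give the following.

\begin{corollary}\label{cor:cournot}
Let Assumption~\ref{as:cournot} hold.

\noindent (i) With errors as in Theorem~\ref{thm:as}, the parameter-free variant converges almost surely to the set of Nash equilibria of \eqref{cournot}.

\noindent (ii) If $\sigma\ell_e''(\sigma)\le\rho\,\ell_e'(\sigma)$ for all $e$ and feasible $\sigma$, then Corollary~\ref{cor:poly} applies with $M=4m^{3/2}(1+\rho)$. In particular, the exponent does not depend on $N$.
\end{corollary}
Part (ii) covers polynomials $\ell_e$ of degree at most $\rho+1$ whose nonconstant coefficients are nonnegative.

\section{Conclusions}
For Lipschitz games with a regularization path of finite length, players can reach equilibrium from their own gradients under bounded asynchrony, without monotonicity. On each class $\mathcal G(w)$, the length determines the worst-case oracle complexity up to a constant factor in the exponent. The constants in our upper bound are large, and we do not claim that the dependence on $B$, or on $m$ in Corollary~\ref{cor:cournot}, is optimal. The sharp constant in the exponent remains open, as does the case of shared followers whose response has kinks.

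\appendix
\section{Proof of Proposition~\ref{prop:core}}\label{app:core}
Put $A=[x]$, which is finite because $x$ takes finitely many values up to time $t$. Write $E(s)=\exp((t-s)/G)$, $K=4B^{3/2}$ and $w_l=w(\eta_l)$. Note that $qK=1/50$. Since $|w_{j+1}-w_j|\le\omega_j\le qw_j$ and $w_1\ge\eta_1-L$,
\begin{equation}\label{ratio}
w_j\le(4/3)^{|j-l|}w_l\qquad\text{and}\qquad2^{l-1}w_l\ge w_1\ge24BL\qquad(1\le j,l\le J+1).
\end{equation}
This proves the assertion about the quotient. Summing geometric series with ratio $2/3$ also gives
\begin{equation}\label{sums}
\sum_{j<l}\omega_j2^j\le2q\,2^lw_l,\qquad\sum_{j\ge l}\omega_j2^{-j}\le3q\,2^{-l}w_l.
\end{equation}

{\bf Step 1: the anchors.} Regard every player as active at all ticks $s\le0$, which is consistent with \eqref{zup}. Let $\gamma=4^{-j}$. Then $z_i^j(s)$ is an average of the values of $x_i$ at its active ticks. An active tick $s-h$ has weight $\gamma(1-\gamma)^k$, where $k\ge\lfloor h/B\rfloor$ counts the activations in $(s-h,s]$. By \eqref{mix}, for $s\le t$,
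\[
\|d^j(s)\|\le\sum_{h\ge1}\gamma(1-\gamma)^{\lfloor h/B\rfloor}\|x(s)-x(s-h)\|
\le AE(s)\,\gamma e^{1/4}\sum_{h\ge1}\sqrt h\,e^{-\gamma h/(2B)},
\]
where we used $1/G\le\gamma/(2B)$. For $a>0$ we have $\sum_{h\ge1}e^{-ah}\le a^{-1}$ and $\sum_{h\ge1}he^{-ah}\le a^{-2}$. Cauchy--Schwarz then gives $\sum_{h\ge1}\sqrt h\,e^{-ah}\le a^{-3/2}$. As $2^{3/2}e^{1/4}<4$,
\begin{equation}\label{dj}
\|d^j(s)\|\le K2^jAE(s).
\end{equation}
At an active tick, $z_i^j$ moves by $\frac\gamma{1-\gamma}d_i^j$, and otherwise it does not move. So for $s'<s\le t$ and $h=s-s'$,
\begin{equation}\label{zj}
\|z^j(s)-z^j(s')\|\le\tfrac43Kh2^{-j}AE(s').
\end{equation}
Finally, \eqref{incl} and $2B/G\le1/4$ give
\begin{equation}\label{ebound}
\|e(s)\|\le3BL\,AE(s).
\end{equation}

{\bf Step 2: one regularization level for each lag.} Fix $s'<s\le t$, put $h=s-s'$, and let $\Delta$ denote the difference between times $s$ and $s'$. Let $l\le J+1$ be the largest index with $4^{l-1}\le h$. Then $2^l\le2\sqrt h$, and $h2^{-l}\le\sqrt h$ if $l\le J$. By \eqref{incl},
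\[
v+\eta_lx=-\sum_{j<l}\omega_jd^j+\sum_{j\ge l}\omega_jz^j-e-b.
\]
Apply \eqref{stab} at $\eta=\eta_l$, and then use \eqref{ratio}--\eqref{ebound}:
\begin{align*}
w_l\|\Delta x\|&\le AE(s')\Big(2K\sum_{j<l}\omega_j2^j+\tfrac43Kh\sum_{j\ge l}\omega_j2^{-j}+6BL\Big)+\|\Delta b\|\\
&\le AE(s')\,w_l\sqrt h\,\big(8qK+4qK+\tfrac14\big)+[b]E(s')\sqrt h .
\end{align*}
The last parenthesis is at most $1/2$. Divide by $w_lE(s')\sqrt h$ and take the supremum. This gives $A\le A/2+[b]/\min_lw_l$, that is, $A\le2[b]/\min_lw_l$.

{\bf Step 3: the residual.} Use \eqref{dj} and \eqref{ebound} at $s=t$, and \eqref{ratio} and \eqref{sums} at $l=J+1$:
\[
\|v(t)+b(t)\|\le A\Big(K\sum_j\omega_j2^j+3BL\Big)\le\Big(\frac4{50}+\frac18\Big)2^Jw(0)A\le2^{J-2}w(0)A.
\]
Substituting the bound on $A$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely the error at each player's $k$th update has length at most $k^{-1/4}$ for all large $k$. Fix such a sample path and a number $\eta_*>0$. Implied constants may depend on the path, on $\eta_*$, on $B$ and on the game, but not on $t$.

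Put $D=\|(\operatorname{diam}\X_i)\|$ and $w_*=\inf_{\eta\ge\eta_*}w_T(\eta)$. Then $w_*>0$, because $w_T$ is continuous, positive on $(0,\infty)$, and at least $\eta-L$.

Let $t$ be large and put $\bar\omega_j=\omega_j(t)$. These weights are at most $u_t^{-1/2}$ and sum to $\sqrt{u_t}$. We can therefore choose $1\le J<u_t+1$ such that $\bar\eta\triangleq\sum_{j>J}\bar\omega_j$ lies in $[\eta_*,2\eta_*]$. The map $T+\bar\eta I$ has the profile $w_T(\cdot+\bar\eta)\ge w_*$. For large $t$, the weights $\bar\omega_1,\dots,\bar\omega_J$ are admissible for this profile.

Let $k_i(s)$ count the updates of player $i$ up to tick $s$. The optimality condition of \eqref{xup} gives \eqref{incl} for $T+\bar\eta I$ and these weights, with $b=b'+b''$, where
\[
b_i'(s)=\hat\zeta_i(s)+\sum_{j\ge1}\big(\omega_j(k_i(s))-\bar\omega_j\big)d_i^j(s),\qquad b''(s)=-\sum_{j>J}\bar\omega_jz^j(s).
\]
Here $\hat\zeta_i(s)$ is the latest error. Before the first update, $b_i'(s)=-v_i^0$.

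We bound the two parts separately. The anchors lie in $\X$, so
\[
\|z^j(s)-z^j(s-h)\|\le D\min\{1,4^{-j}h\}\le D2^{-j}\sqrt h.
\]
Hence $[b'']\le D2^{-J}u_t^{-1/2}$.

For $s\in[t/2,t]$ we have $k_i(s)\in[t/(4B),t]$, so $|u_{k_i(s)}-u_t|=\mathcal O(1/\ln t)$. The weight vector \eqref{free} is a $\frac32$-Lipschitz function of $u\ge1$ in the $\ell_1$ norm. Thus $\|b'(s)\|=\mathcal O(1/\ln t)$ on $[t/2,t]$. For all $s\le t$ we have $\|b'(s)\|=\mathcal O(\sqrt{u_t})$. Pairs with $s'<t/2$ carry a factor at most $e^{-t/(2G)}$ in the seminorm, and $G=2B4^J=\mathcal O(\ln^2t)$. Hence $[b']=\mathcal O(1/\ln t)$.

The quotient in Proposition~\ref{prop:core} is at most $(2\eta_*+L)/w_*$, and $2^J=\mathcal O((\ln t)^{\ln2})$. Therefore
\[
\|v(t)+b(t)\|=\mathcal O\big(u_t^{-1/2}+(\ln t)^{\ln2-1}\big)\to0.
\]
Now $v(t)-\bar\eta x(t)\in T(x(t))$ and $b(t)+\bar\eta x(t)=b'(t)+\sum_{j>J}\bar\omega_jd^j(t)$. It follows that $\limsup_t\res(x(t))\le2\eta_*D$. Since $\eta_*$ was arbitrary, the residual tends to zero. The last assertion follows because $\X$ is compact and $T$ has a closed graph.\hfill$\blacksquare$

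\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We place the spectrum of a linear map on the walls of a channel around the negative axis. The reduction from algorithms to polynomials follows the Krylov arguments of~\cite{Nem,Chewi}.

{\bf Step 1: the channel.} Let $\Omega\subset\mathbb C$ be the Jordan domain
\[
\Omega=\{-s+\mathrm iy:\ 0\le s<1,\ |y|<\tfrac32w(s)\}\cup\{\lambda:\ \operatorname{Re}\lambda\ge0,\ |\lambda|<\tfrac32w(0)\}.
\]
Let $F$ be its left vertical side and $\Gamma$ the closure of $\partial\Omega\setminus F$. The closure of $\Omega$ lies in the disc $|\lambda|\le2$. Since $(2/3)^2+(1/2)^2\le1$, Cauchy--Schwarz gives, for $s\in[0,1]$ and $\eta\ge0$,
\[
\sqrt{(\eta-s)^2+\tfrac94w(s)^2}\ \ge\ w(s)+\tfrac12|\eta-s|\ \ge\ w(\eta).
\]
The case $s=0$ also bounds the distance from $-\eta$ to the semicircle. Hence
\begin{equation}\label{spec}
|\lambda+\eta|\ge w(\eta)\qquad\text{for all }\lambda\in\Gamma\cup\{1\},\ \eta\ge0.
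\end{equation}

{\bf Step 2: polynomials.} We use two classical facts.
\begin{itemize}
\item Let $z_0$ lie in a Jordan domain. If vertical crosscuts of length $\vartheta(s)$, for $s$ in an interval, separate $z_0$ from a boundary set $F$, then the harmonic measure of $F$ at $z_0$ is at most $\frac8\pi\exp(-\pi\int ds/\vartheta(s))$ \cite[Theorem IV.6.1]{GM}.
\item A polynomial of degree at most $n$ satisfies $|p(z)|\le e^{ng(z)}\max_\Gamma|p|$, where $g$ is the Green function of the complement of $\Gamma$ with pole at infinity. Also, the capacity of a continuum is at least a quarter of its diameter \cite[Chapter 5]{Ran}.
\end{itemize}
Here $\vartheta=3w$, so the harmonic measure of $F$ at $0$ is at most $\frac8\pi e^{-\Lambda_0}$. The arc $\Gamma$ has diameter at least $1$. With $\nu$ its equilibrium measure, for $|z|\le2$,
\[
g(z)=\int\ln|z-\lambda|\,d\nu(\lambda)-\ln\operatorname{cap}\Gamma\le\ln16.
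\]
Take $n=Q+1$. Subharmonicity of $\ln|p|$ and the inequality $\frac8\pi\ln16<8$ give
\[
|p(0)|\le R\max_\Gamma|p|\quad\text{whenever }\deg p\le n,\qquad R\triangleq\exp(8ne^{-\Lambda_0}).
\]
In this finite-dimensional space of polynomials, the dual unit ball is the absolutely convex hull of the evaluations at points of $\Gamma$. So $p(0)=\sum_{a=1}^Sc_ap(\lambda_a)$ for some $\lambda_a\in\Gamma$ and $c_a\ne0$ with $\sum_a|c_a|\le R$. Put $\mu_a=|c_a|/\sum_{a'}|c_{a'}|$. By Cauchy--Schwarz,
\begin{equation}\label{poly}
\sum_a\mu_a|p(\lambda_a)|^2\ge R^{-2}\qquad\text{whenever }p(0)=1,\ \deg p\le n.
\end{equation}

{\bf Step 3: the games.} Let $k=20Sn$ and identify $\R^d$ with $(\mathbb C^k)^S$, where $d=2kS$. Let $A_0$ multiply the $a$th block by $\lambda_a$. Fix a vector $b_0$ whose $a$th block $b_{0,a}$ has squared length $\mu_a$. For $U$ uniformly distributed on the orthogonal group of $\R^d$, put $A=U^\top A_0U$ and $b=U^\top b_0$.

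Let $N=6d$, and let $V:\R^d\to\R^N$ be the isometry that repeats each coordinate six times and divides by $\sqrt6$. Define
\[
\phi(x)=x+V\big((A-I)V^\top x-b\big),\qquad f_i(x)=\int_0^{x_i}\phi_i(s,x_{-i})\,ds.
\]
The costs are quadratic. Since $A-I$ has operator norm at most $3$, we have $\partial\phi_i/\partial x_i\ge1/2$. The linear part of $\phi$ is orthogonally equivalent to $A_0\oplus I$, so the game lies in $\mathcal G(w)$ by \eqref{spec}. Also $\res(0)=|b|=1$.

An evaluation of $\phi$ can be simulated from $b$ and one product with $A$. Moreover $\res(\hat x)\ge|A\hat y-b|$ for $\hat y=V^\top\hat x$. It therefore suffices to bound $|A\hat y-b|$ for an algorithm that knows $b$ and makes $Q$ products with $A$.

{\bf Step 4: arbitrary algorithms.} We reveal $U$ only as needed. First reveal $U^\top b_0$. For each query $y$, reveal $Uy$ and then $U^\top(A_0Uy)$. At the end reveal $U\hat y$.

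At every stage, $U$ is known as an isometry from a subspace $H$ onto a subspace $H'$. Conditionally on the past, it is a uniformly random isometry between their orthogonal complements. So if $y\notin H$, the image of its unit direction orthogonal to $H$ can be generated by projecting a fresh standard Gaussian vector onto $H'^\perp$ and normalizing. This uses at most $n$ independent Gaussian vectors $\xi^1,\dots,\xi^n$, which we draw in advance. Revealing $U^\top z$ adds only $z$ to $H'$.

Let $W_a\subset\mathbb C^k$ be the complex span of the $a$th blocks of $\xi^1,\dots,\xi^n$. The space $W=\bigoplus_aW_a$ is invariant under $A_0$. By induction, after $j$ queries,
\[
H'\subset\operatorname{span}\{b_0,A_0b_0,\dots,A_0^jb_0\}+W.
\]
Consequently $b_0-A_0U\hat y\in p(A_0)b_0+W$ for some polynomial $p$ with $p(0)=1$ and $\deg p\le n$. Thus
\[
|A\hat y-b|^2\ge\sum_a|p(\lambda_a)|^2\operatorname{dist}(b_{0,a},W_a)^2.
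\]
The squared length of the projection of $b_{0,a}$ onto $W_a$ has mean $\mu_an/k$. By Markov's inequality and a union bound, with probability at least $1-2Sn/k=0.9$ we have $\operatorname{dist}(b_{0,a},W_a)^2\ge\mu_a/2$ for all $a$. On this event, \eqref{poly} gives $\res(\hat x)\ge1/(\sqrt2R)$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:cournot}}\label{app:cournot}
Fix $\eta>0$ and two points of the graph of $T$, and put $b=\Delta v+\eta\Delta x$. Let $\|\cdot\|_1$ be the sum of the absolute values of all entries.

We have $\phi_{ie}=\ell_e(\sigma_e)+x_{ie}\ell_e'(\sigma_e)$. In market $e$, let $\sigma_e^-\le\sigma_e^+$ be the two totals, let $x_{ie}^-$ be the sales at the point with total $\sigma_e^-$, and put $d_e=\ell_e'(\sigma_e^+)\ge0$. The subdifferential sum rule applies to $r_i$, because the constraints are polyhedral and the cost functions are finite. Hence
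\begin{equation}\label{dec}
b_{ie}=(\eta+d_e)\Delta x_{ie}+\nu_{ie}+\lambda_i+\Delta\ell_e+\chi_{ie},\qquad\chi_{ie}\triangleq x_{ie}^-\,\Delta\ell_e',
\end{equation}
where $\nu_{ie}\Delta x_{ie}\ge0$ and $\lambda_i\Delta y_i\ge0$. Both $\Delta\ell_e$ and $\chi_{ie}$ are nonnegative multiples of $\Delta\sigma_e$. Since $\ell'_e$ is nondecreasing,
\begin{equation}\label{chi}
\sum_i|\chi_{ie}|=\sigma_e^-\int_{\sigma_e^-}^{\sigma_e^+}\ell_e''(\sigma)\,d\sigma\le\rho(\eta)(\eta+d_e)|\Delta\sigma_e|.
\end{equation}

{\bf Step 1: the totals.} This is a quantitative form of the sign argument in~\cite{ORS}. Choose signs $s_e,t_i\in\{\pm1\}$ with $s_e\Delta\sigma_e\ge0$, $t_i\Delta y_i\ge0$ and $t_i\lambda_i\ge0$. If $s_e=t_i$ and $s_e\Delta x_{ie}>0$, then every term on the right of \eqref{dec} is zero or has sign $s_e$. Thus $s_e\Delta x_{ie}\le|b_{ie}|/\eta$ whenever $s_e=t_i$. It follows that
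\begin{equation}\label{tot}
\|\Delta\sigma\|_1+\|\Delta y\|_1=\sum_{i,e}(s_e+t_i)\Delta x_{ie}\le2\|b\|_1/\eta.
\end{equation}

{\bf Step 2: the circulations.} View $\Delta x$ as a flow on the bipartite graph of firms and markets. Edge $(i,e)$ carries $|\Delta x_{ie}|$, from $i$ to $e$ if $\Delta x_{ie}>0$ and in the opposite direction if $\Delta x_{ie}<0$. Decompose this flow into simple directed paths from sources to sinks and simple directed cycles. Each has at most $2m$ edges. The paths have total value $\frac12(\|\Delta\sigma\|_1+\|\Delta y\|_1)\le\|b\|_1/\eta$.

Along a cycle, multiply \eqref{dec} by the sign of $\Delta x_{ie}$ and sum. At each vertex, the two incident edges have opposite signs, so the terms $\lambda_i$ and $\Delta\ell_e$ cancel. The terms $\nu_{ie}$ contribute nonnegatively. Every cycle therefore contains an edge with
\[
(\eta+d_e)|\Delta x_{ie}|\le|b_{ie}|+|\chi_{ie}|.
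\]
The total value of the cycles is at most the total flow on such edges. By \eqref{chi} and \eqref{tot}, this is at most
\[
\|b\|_1/\eta+\rho(\eta)\|\Delta\sigma\|_1\le(1+2\rho(\eta))\|b\|_1/\eta.
\]
Adding paths and cycles gives $\|\Delta x\|_1\le4m(1+\rho(\eta))\|b\|_1/\eta$. Finally, $\|\Delta x\|\le\|\Delta x\|_1$ and $\|b\|_1\le\sqrt m\,\|b\|$.\hfill$\blacksquare$

\end{document}
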